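# THE PERTURBED GENERALIZED PROXIMAL POINT ALGORITHM: EXACT CONDITIONS ON THE STEPS AND ON THE SIZE OF THE PERTURBATION

Claude

*Autonomous unpublished manuscript*

**Abstract** — We study the relaxed variable metric proximal point algorithm in which a maximal monotone operator $T$ having a zero is replaced, at iteration $n$, by an approximation $T_n$. The steps $\lambda_n>0$ are arbitrary. Suppose that the relaxation parameters stay in a compact subset of $]0,2[$, the errors are summable, and the metrics are uniformly positive with finite total variation. Let $\sigma_n\to0$. Weak convergence to a zero holds, in all Hilbert spaces and for all perturbations of size $O(\sigma_n)$ in the variational metric, if and only if $\sum\lambda_n^2=+\infty$ and $\sum(\lambda_n\sigma_n+\sigma_n^2)<+\infty$. For perturbations that keep the zeros of $T$, the second condition becomes $\sum_I\sigma_n^2\le M(1+\sum_I\lambda_n^2)$ for some $M$ and all finite intervals $I$, so that no summability is required. For subdifferentials, both criteria hold with $\lambda_n$ in place of $\lambda_n^2$.

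Key words: proximal point algorithm, perturbation, vanishing steps, variable metric, variational convergence.
AMS Subject Classification: 47H05, 65J15, 65K10.

**Résumé** — Nous déterminons les pas et les tailles de perturbation, tendant vers zéro, qui garantissent la convergence faible de l'algorithme proximal perturbé dans tout espace de Hilbert. Le problème est supposé résoluble, la relaxation éloignée de 0 et de 2, les erreurs sommables, et les métriques uniformément positives et à variation finie.

## 1. INTRODUCTION

Given a maximal monotone operator $T$ on a real Hilbert space $\mathcal H$, we wish to solve

$$(P)\qquad 0\in T\bar z,\quad \bar z\in\mathcal H .$$

In 1976, R. T. Rockafellar [19] proved that the iteration $z_n=(I+\lambda_nT)^{-1}z_{n-1}+e_n$ converges weakly to a solution, if there is one, when the steps are bounded away from zero and the errors are summable. H. Brézis and P.-L. Lions [9] then allowed the steps to vanish. Their condition is $\sum\lambda_n^2=+\infty$, or $\sum\lambda_n=+\infty$ for a subdifferential. See [11, Section 5] and [12] for the present state of this theory.

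B. Lemaire [17] and P. Tossings [20] let the operator depend on $n$. In 1998, P. Alexandre, V. H. Nguyen and P. Tossings [2] added a variable metric and a relaxation, which gives the rule

$$(PGPR)\qquad y_n=(I+\lambda_nH_n^{-1}T_n)^{-1}z_{n-1},\qquad z_n=z_{n-1}+\vartheta_n(y_n-z_{n-1})+e_n .$$

Their main result [2, theorem 4.1] asserts weak convergence when $(P)$ is solvable, $0<\underline\vartheta\le\vartheta_n\le2$, the errors are summable, and

$$\lambda_n\ge\underline\lambda>0,\qquad \sum\lambda_n\delta_{\underline\lambda,\rho}(T_n,T)<+\infty\quad(\forall\rho\ge0),\qquad\sum\|H_n-H\|<+\infty. \tag{1.1}$$

Here $\delta_{\lambda,\rho}$ is the variational metric recalled in Section 2. They also require $\|I-H\|<1$ and $\prod\|H_n\|\|H_n^{-1}\|<+\infty$. The range of the relaxation needs a correction: if $T_n=T$ is the normal cone to $\{0\}$, $\vartheta_n=2$ and $e_n=0$, then $z_n=-z_{n-1}$. We therefore read their theorem with $\sup\vartheta_n<2$.

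Later work relaxed these assumptions separately. For a fixed operator and steps bounded away from zero, P. L. Combettes and B. C. Vũ [13] need only a one-sided condition on the metrics. R. Cominetti [14] and F. Alvarez, M. Carrasco and K. Pichard [3] compare the iterates with a path of solutions of the approximate problems. F. Atenas, H. H. Bauschke, M. N. Dao and M. K. Tam [4] handle moving fixed point sets by an additional relocation step. H. Attouch, M.-O. Czarnecki and J. Peypouquet [7] treat penalty schemes, and H. Attouch, A. Cabot and M.-O. Czarnecki [6] treat general perturbations in continuous time. For general monotone operators, these last two papers obtain the convergence of averages.

The present paper determines which steps and which sizes of perturbation guarantee the weak convergence of the iterates themselves. Assume that $\vartheta_n$ stays in a compact subset of $]0,2[$, the errors are summable, and the metrics are uniformly positive with finite variation. Let the graph of $T$ be displaced, on bounded sets, by $O(\alpha_n)$ in the argument and $O(\beta_n)$ in the value, where $\alpha_n\le\beta_n\to0$. Let $\alpha_n^0\le\alpha_n$ and $\beta_n^0\le\beta_n$ be the corresponding sizes at the solutions. We prove (theorem 5.1) that convergence holds for all such solvable problems, in all Hilbert spaces, if and only if $\sum\lambda_n^2=+\infty$ and the following four conditions hold.

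| | argument | value |
|---|---|---|
| at the solutions | $\sum(\alpha_n^0)^2<+\infty$ | $\sum\lambda_n\beta_n^0<+\infty$ |
| on bounded sets | $\sum_{I_k}\alpha_n^2$ is bounded | $\sum_{I_k}\lambda_n\beta_n\to0$ |

The second row concerns only those sequences of intervals $I_k$ for which $\sum_{I_k}\lambda_n^2\to0$. For subdifferentials, $\lambda_n^2$ is replaced by $\lambda_n$ throughout.

Sufficiency follows from a more general result, theorem 4.1. It contains the weak convergence theorems of [2], [9] and [13] quoted above. It also admits approximations of finite variation which converge arbitrarily slowly away from the solutions. To our knowledge, the second row, the theorem behind it and the necessity of the conditions on the perturbation are new.

Several ingredients are known. Section 3 uses the quasi-Fejér technique of [13], comparison paths of finite length as in [14], and a gap condition of the kind used in [6]. It absorbs square summable terms as D. Han and B. He [15] do for relative errors. Passing from a subsequence to the whole sequence by controlling oscillations is an idea found in [1], and comparisons between two proximal sequences are classical [18]. One of our counterexamples turns a vector at little cost by many projections, a device used for instance in [16].

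Section 2 introduces the measures of perturbation. Section 3 collects the estimates that come from the solution set, and Section 4 proves the convergence theorem. Section 5 establishes the exact criterion. Section 6 treats particular cases.

**Notations and conventions**

The operators $T$, $T_n$, $A$, $A'$, $A_n$ are maximal monotone and are identified with their graphs. Each $H_n$ is a bounded, self-adjoint, positive definite linear operator with bounded inverse. We write $\langle x,y\rangle_H=\langle x,Hy\rangle$ and $\|x\|_H^2=\langle x,x\rangle_H$, and $\preceq$ is the order of quadratic forms. The steps $\lambda_n$ are strictly positive. An *interval* is a nonempty finite set of consecutive positive integers. The notation $a_n=O(b_n)$ means $a_n\le Cb_n$ for all $n$. The constant $C$ may change from line to line.

## 2. THE MEASURES OF THE PERTURBATION

★ We set $J^A=(I+A)^{-1}$. The *variational metric* is

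$$\delta_{\lambda,\rho}(A,A')=\sup_{\|x\|\le\rho}\|J^{\lambda A}x-J^{\lambda A'}x\| .$$

Both $J^A$ and $I-J^A$ are nonexpansive. Since $J^A(q+v)=q$ for $(q,v)\in A$, we have

$$\|J^Ax-q\|\le\|x-q-v\|,\qquad\forall (q,v)\in A,\ \forall x\in\mathcal H. \tag{2.1}$$

★ The sequence $\{T_n\}$ *graph-converges* to $T$ if every point of $T$ is a strong limit of points of $T_n$. This is equivalent to the pointwise convergence of $J^{\lambda T_n}$ to $J^{\lambda T}$ for one $\lambda>0$ [5, proposition 3.60]. In that case the maps $J^{T_n}$ are uniformly bounded on bounded sets and, for $n_k\to+\infty$,

$$x_k\rightharpoonup x,\quad x_k-J^{T_{n_k}}x_k\to0\quad\Longrightarrow\quad0\in Tx. \tag{2.2}$$

Indeed, approximate any $(q,v)\in T$ by points of $T_{n_k}$ and pass to the limit in the monotonicity inequality. This gives $\langle -v,x-q\rangle\ge0$, and $T$ is maximal.

★ We treat two cases together. In the *monotone case*, the operators are arbitrary and we set $\gamma=2$. We write $w\in T_n^\varepsilon\xi$ when

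$$\langle b-w,y-\xi\rangle\ge-\varepsilon,\qquad\forall(y,b)\in T_n, \tag{2.3}$$

which is the enlargement of [10]. In the *convex case*, $T=\partial f$ and $T_n=\partial f_n$ for proper closed convex functions, and we set $\gamma=1$. Then $T_n^\varepsilon$ denotes the $\varepsilon$-subdifferential of $f_n$, whose elements also satisfy (2.3).

**DEFINITION 2.1:** *The operator $A'$ is $(\alpha,\beta)$-close to $A$ at radius $\rho$ if, for every $(q,v)\in A$ with $\|q\|,\|v\|\le\rho$, there is $(q',v')\in A'$ with $\|q'-q\|\le\alpha$ and $\|v'-v\|\le\beta$.*

**PROPOSITION 2.2:**

*(a) $A'$ is $(\sigma,\sigma)$-close to $A$ at radius $\rho$, with $\sigma=\delta_{1,2\rho}(A,A')$.*

*(b) If $A'$ is $(\alpha,\beta)$-close to $A$ at radius $\rho$, and if $\|J^Ax\|\le\rho$ and $\|x-J^Ax\|\le\rho$, then $\|J^{A'}x-J^Ax\|\le2\alpha+\beta$.*

*Proof:* For (a), take $q'=J^{A'}(q+v)$ and $v'=q+v-q'$. For (b), apply the definition to $q=J^Ax$ and $v=x-q$. Then (2.1) gives $\|J^{A'}x-q'\|\le\alpha+\beta$. ■

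**DEFINITION 2.3:** *A solution $\bar z$ of $(P)$ is tracked if there are sequences $\zeta_n\to\bar z$, $\xi_n\in\mathcal H$, $\varepsilon_n\ge0$ and $w_n\in T_n^{\varepsilon_n}\xi_n$ such that*

$$\sum_{n=1}^{+\infty}\Big(\|\zeta_{n+1}-\zeta_n\|+\|\xi_n-\zeta_n\|^2+\lambda_n\|w_n\|+\lambda_n\varepsilon_n\Big)<+\infty .$$

For instance, a solution which is a zero of every $T_n$ is tracked.

**DEFINITION 2.4:** *A sequence of intervals $\{I_k\}$ is thin if $\sum_{n\in I_k}\lambda_n^\gamma\to0$.*

A thin sequence satisfies $\min I_k\to+\infty$ and $\sum_{I_k}\lambda_n^2\to0$. No thin sequence exists when $\inf\lambda_n>0$.

**PROPOSITION 2.5:** *Let $\{\alpha_n\}$ be bounded. The sums $\sum_{I_k}\alpha_n^2$ are bounded along every thin sequence if and only if there is $M$ such that*

$$\sum_{n\in I}\alpha_n^2\le M\Big(1+\sum_{n\in I}\lambda_n^\gamma\Big)\quad\text{for every interval } I. \tag{2.4}$$

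*Proof:* Clearly (2.4) is sufficient. Conversely, there is an integer $k$ such that $\sum_I\lambda_n^\gamma\le1/k$ implies $\sum_I\alpha_n^2\le k$, since otherwise we could form a thin sequence with unbounded sums. Cut an arbitrary interval $I$ into blocks from left to right, closing a block as soon as its sum of $\lambda_n^\gamma$ exceeds $1/k$. There are at most $1+k\sum_I\lambda_n^\gamma$ blocks, and each contributes at most $k+\sup\alpha_n^2$. ■

## 3. THE ESTIMATES DRAWN FROM THE SOLUTION SET

For a sequence generated by (PGPR), we set

$$d_n=z_{n-1}-y_n,\qquad b_n=\frac{H_nd_n}{\lambda_n},\qquad r_n=\|z_n-J^{T_n}z_n\| .$$

Thus $(y_n,b_n)\in T_n$ and $z_n=z_{n-1}-\vartheta_nd_n+e_n$.

**PROPOSITION 3.1:** *Suppose that $\{T_n\}$ graph-converges to $T$ and that*

*(i) $0<\underline\vartheta\le\vartheta_n\le\bar\vartheta<2$ for all $n$,*

*(ii) $\sum\|e_n\|<+\infty$,*

*(iii) $\underline h\,I\preceq H_n$ and $H_{n+1}\preceq(1+\eta_n)H_n$ for all $n$, with $\underline h>0$, $\eta_n\ge0$ and $\sum\eta_n<+\infty$,*

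*(iv) $(P)$ has a solution, and every solution is tracked.*

*Then:*

*(a) $\{z_n\}$ is bounded, $\sum\|d_n\|^2<+\infty$, and $\|z_{n-1}-\bar z\|_{H_n}$ converges for every solution $\bar z$;*

*(b) at most one weak cluster point of $\{z_n\}$ is a solution;*

*(c) there is a set $G\subset\mathbb N^*$ such that $\sum_{n\notin G}\lambda_n^\gamma<+\infty$ and, if $G$ is infinite, $r_n\to0$ along $G$.*

*Proof:* By (iii), $H_n\preceq\bar h\,I$ for some $\bar h$.

1° *Proof of (a).*

Fix a solution $\bar z$ and sequences as in definition 2.3. Set

$$E_n=\|z_{n-1}-\zeta_n\|_{H_n}^2,\qquad g_n=\langle b_n-w_n,y_n-\xi_n\rangle+\varepsilon_n .$$

By (2.3), $g_n\ge0$. Direct expansion gives

$$\|z_n-e_n-\zeta_n\|_{H_n}^2=E_n-\vartheta_n(2-\vartheta_n)\|d_n\|_{H_n}^2-2\vartheta_n\lambda_n\langle b_n,y_n-\zeta_n\rangle$$

and

$$\lambda_n\langle b_n,y_n-\zeta_n\rangle=\lambda_n(g_n-\varepsilon_n)+\lambda_n\langle w_n,y_n-\xi_n\rangle+\langle H_nd_n,\xi_n-\zeta_n\rangle .$$

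We bound $\|y_n-\xi_n\|$ by $C(1+E_n)+\|d_n\|+\|\xi_n-\zeta_n\|$. The resulting terms of first degree in $\|d_n\|$ total at most $C\|d_n\|(\lambda_n\|w_n\|+\|\xi_n-\zeta_n\|)$, and the factor in parentheses is square summable. By (i) and Young's inequality, there are $c>0$ and a summable sequence $s_n\ge0$ such that

$$\|z_n-e_n-\zeta_n\|_{H_n}^2\le(1+s_n)E_n+s_n-c\,(\|d_n\|^2+\lambda_ng_n).$$

Now use (iii) and the inequality $\|u+v\|^2\le(1+\|v\|)\|u\|^2+\|v\|+\|v\|^2$, written in the norm of $H_n$ with $v=e_n+\zeta_n-\zeta_{n+1}$. For another summable sequence $s_n'\ge0$,

$$E_{n+1}\le(1+s'_n)E_n+s'_n-c\,(\|d_n\|^2+\lambda_ng_n).$$

Such an inequality implies [8, lemma 5.31] that $\{E_n\}$ converges and that

$$\sum(\|d_n\|^2+\lambda_ng_n)<+\infty. \tag{3.1}$$

Since $\zeta_n\to\bar z$, assertion (a) follows.

2° *Proof of (b).*

Under (iii), $\{H_n\}$ converges pointwise to an operator $H\succeq\underline h\,I$ [13, lemma 2.3]. Let $p$ and $p'$ be weak cluster points which solve $(P)$. By (a), $\|z_{n-1}-p\|_{H_n}^2-\|z_{n-1}-p'\|_{H_n}^2$ converges, and so does $\langle z_{n-1},H_n(p-p')\rangle$. Taking the limit along the two subsequences gives $\langle p-p',H(p-p')\rangle=0$, so $p=p'$.

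3° *We have $\sum\min\{1,\lambda_n^\gamma\}\,r_n^2<+\infty$.*

Set $\bar y_n=J^{T_n}y_n$. The sequences $\{y_n\}$ and $\{\bar y_n\}$ are bounded, and

$$r_n\le\|z_n-y_n\|+\|y_n-\bar y_n\|\le\|d_n\|+\|e_n\|+\|y_n-\bar y_n\| .$$

In the monotone case, (2.1) gives $\|y_n-\bar y_n\|\le\|b_n\|\le\bar h\|d_n\|/\lambda_n$. In the convex case, add the three inequalities

$$\begin{aligned}
f_n(y_n)&\ge f_n(\bar y_n)+\|y_n-\bar y_n\|^2,\\
f_n(\bar y_n)&\ge f_n(\xi_n)+\langle w_n,\bar y_n-\xi_n\rangle-\varepsilon_n,\\
f_n(\xi_n)&\ge f_n(y_n)+\langle b_n,\xi_n-y_n\rangle .
\end{aligned}$$

They give $\|y_n-\bar y_n\|^2\le g_n+\langle w_n,y_n-\bar y_n\rangle\le g_n+C\|w_n\|$. In both cases the claim follows from (3.1) and definition 2.3.

4° *Proof of (c).*

Since the series in 3° converges, there is a positive sequence $\chi_n\to0$ with $\sum\min\{1,\lambda_n^\gamma\}r_n^2/\chi_n<+\infty$. Take $G=\{n:r_n^2\le\chi_n\}$. Then $\sum_{n\notin G}\min\{1,\lambda_n^\gamma\}<+\infty$, and hence $\sum_{n\notin G}\lambda_n^\gamma<+\infty$. ■

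*Remark 3.2:* If $\dim\mathcal H<+\infty$ and $\sum\lambda_n^\gamma=+\infty$, this proposition already gives convergence. A cluster point along $G$ solves $(P)$ by (2.2), and (a) forces the whole sequence to converge to it. Section 5 shows that this conclusion can fail in infinite dimension.

## 4. THE CONVERGENCE OF THE PERTURBED ALGORITHM

It remains to control the iterates between two consecutive elements of $G$. We do this by means of a reference sequence $\{A_n\}$. The two simplest choices are $A_n=T$ and $A_n=T_n$.

**THEOREM 4.1:** *Let $\gamma=2$ in the monotone case and $\gamma=1$ in the convex case. Suppose that hypotheses (i) to (iv) of proposition 3.1 hold, and that*

*(v) $\sum\lambda_n^\gamma=+\infty$,*

*(vi) there is a sequence $\{A_n\}$, graph-convergent to $T$, with the following property. For every $\rho\ge0$, there are $\alpha_n\to0$ and $\beta_n\to0$ such that $T_n$ is $(\alpha_n,\beta_n)$-close to $A_n$ at radius $\rho$ and, along every thin sequence $\{I_k\}$,*

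$$\sup_k\sum_{n\in I_k}\alpha_n^2<+\infty,\qquad\lim_{k\to+\infty}\sum_{n\in I_k}(\lambda_n\beta_n+\nu_n)=0,$$

*where $\nu_n=\delta_{1,\rho}(A_n,A_{n-1})+\|H_n-H_{n-1}\|$ for $n\ge2$, and $\nu_1=0$.*

*Then every sequence generated by (PGPR) converges weakly to a solution of $(P)$. Moreover,*

$$\sum\|z_n-z_{n-1}\|^2<+\infty\qquad\text{and}\qquad\|z_n-J^{T_n}z_n\|\to0 .$$

*Proof:* By (vi), $\{T_n\}$ graph-converges to $T$, so proposition 3.1 applies. It gives the convergence of the series. If $r_n\to0$, then every weak cluster point solves $(P)$ by (2.2), and assertions (a) and (b) give weak convergence. It therefore suffices to prove that $r_n\to0$.

1° *Reduction to a thin sequence.*

Suppose that $\inf_kr_{m_k}>0$ for some $m_k\to+\infty$. By (v), the set $G$ is infinite. For large $k$ we have $m_k\notin G$, and we let $l_k$ be the largest element of $G$ below $m_k$. Then $l_k\to+\infty$ and $r_{l_k}\to0$. The intervals $I_k=\{l_k+1,\dots,m_k\}$ do not meet $G$, so they form a thin sequence.

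Set $R_n=\|z_n-J^{A_n}z_n\|$. By proposition 2.2(b), $R_n-r_n\to0$. Thus $R_{l_k}\to0$, and we obtain a contradiction if we show that $R_{m_k}\to0$.

2° *Construction of a comparison sequence on $I_k$.*

Set

$$Z=\sup\|z_n\|,\qquad V=2\sqrt{\bar h/\underline h},\qquad\rho=Z+2+V+2V/\underline h,$$

and take $\alpha_n,\beta_n,\nu_n$ from (vi) for this radius. Let $k$ be so large that $\lambda_n\le1$ and $\nu_n\le1$ on $I_k$, and write $l=l_k$.

We construct points $(q_n,v_n)\in A_n$, starting from $q_l=J^{A_l}z_l$ and $v_l=z_l-q_l$. Let $n\in I_k$, and suppose that

$$\|z_{n-1}-q_{n-1}\|\le1,\qquad\|v_{n-1}\|\le1. \tag{4.1}$$

First move to the graph of $A_n$. The vector $a_n=J^{A_n}(q_{n-1}+v_{n-1})-q_{n-1}$ satisfies

$$\|a_n\|\le\nu_n,\qquad(q_{n-1}+a_n,\ v_{n-1}-a_n)\in A_n .$$

Then take an unrelaxed proximal step of length $\vartheta_n\lambda_n$. That is, define $(q_n,v_n)\in A_n$ by

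$$q_n=q_{n-1}+a_n-\vartheta_nc_n,\qquad c_n=\lambda_nH_n^{-1}v_n .$$

The monotonicity of $A_n$ gives $\langle v_{n-1}-a_n-v_n,H_n^{-1}v_n\rangle\ge0$, so

$$\|v_n\|_{H_n^{-1}}\le\|v_{n-1}-a_n\|_{H_n^{-1}}. \tag{4.2}$$

In particular, $\|v_n\|\le V\le\rho$ and $\|q_n\|\le\rho$.

3° *Estimate for one iteration.*

We continue to assume (4.1). All the vectors below are bounded, and the constants $C$ depend on neither $n$ nor $k$. Set

$$t_n=\|d_n\|+\lambda_n,\qquad x=z_{n-1}-q_{n-1}-a_n .$$

Then $\|d_n\|+\|c_n\|\le Ct_n$, and

$$z_n-e_n-q_n=x-\vartheta_n(d_n-c_n),\qquad x=(y_n-q_n)+d_n-\vartheta_nc_n .$$

Consequently,

$$\|z_n-e_n-q_n\|_{H_n}^2\le\|x\|_{H_n}^2-2\vartheta_n\langle d_n-c_n,y_n-q_n\rangle_{H_n}+Ct_n^2. \tag{4.3}$$

Choose $(q',v')\in T_n$ with $\|q'-q_n\|\le\alpha_n$ and $\|v'-v_n\|\le\beta_n$. The monotonicity of $T_n$ gives

$$0\le\lambda_n\langle b_n-v',y_n-q'\rangle=\langle H_n(d_n-c_n)+\lambda_n(v_n-v'),\ y_n-q'\rangle ,$$

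and therefore

$$\langle d_n-c_n,y_n-q_n\rangle_{H_n}\ge-C(\alpha_nt_n+\lambda_n\beta_n). \tag{4.4}$$

Closeness has been used only at the bounded point $(q_n,v_n)$. This matters because $\{b_n\}$ may be unbounded.

Now set

$$D_n=\|z_n-q_n\|_{H_n}^2+\|v_n\|_{H_n^{-1}}^2 .$$

In (4.2) and (4.3), removing $e_n$ and $a_n$, and replacing $H_n$ by $H_{n-1}$ in the terms of index $n-1$, changes the squared norms by at most $C(\|e_n\|+\nu_n)$. With (4.4), we obtain

$$D_n\le D_{n-1}+C\big(\|e_n\|+\nu_n+t_n^2+\alpha_nt_n+\lambda_n\beta_n\big). \tag{4.5}$$

4° *Summation over $I_k$.*

As long as the construction continues, (4.5) gives $D_n\le\Delta_k$, where

$$\Delta_k=CR_{l_k}^2+C\sum_{n\in I_k}\big(\|e_n\|+\nu_n+t_n^2+\alpha_nt_n+\lambda_n\beta_n\big).$$

By (3.1) and thinness, $\sum_{I_k}t_n^2\to0$. By (vi),

$$\sum_{I_k}\alpha_nt_n\le\Big(\sum_{I_k}\alpha_n^2\Big)^{1/2}\Big(\sum_{I_k}t_n^2\Big)^{1/2}\to0 .$$

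The other terms tend to $0$ by (ii) and (vi), so $\Delta_k\to0$.

For large $k$ we have $\Delta_k\le\min\{\underline h,1/\bar h\}$. Then (4.1) holds at the first iteration and is reproduced at each one, so the construction reaches $m=m_k$. Finally, (2.1) gives

$$R_m\le2\|z_m-q_m\|+\|v_m\|\le C\sqrt{\Delta_k}\to0 ,$$

which is the required contradiction. ■

*Remark 4.2:* If $\inf\lambda_n>0$, then (v) holds, and (vi) reduces to the graph convergence of $\{T_n\}$ on taking $A_n=T_n$. With $T_n=T$, we recover the weak convergence of the proximal algorithm in [13]. With $T_n=T$, $H_n=I$, $\vartheta_n=1$ and arbitrary steps, we recover the two theorems of [9] quoted in the introduction.

*Remark 4.3:* Theorem 4.1 of [2], with $\sup\vartheta_n<2$, is also a particular case. Conditions (1.1), in which $H$ is positive definite with bounded inverse, give (iii) and graph convergence. Every solution $\bar z$ is tracked by

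$$\zeta_n=\bar z,\qquad\xi_n=J^{\underline\lambda T_n}\bar z,\qquad w_n=(\bar z-\xi_n)/\underline\lambda,\qquad\varepsilon_n=0 .$$

The conditions $\|I-H\|<1$ and $\prod\|H_n\|\|H_n^{-1}\|<+\infty$ are not needed. The latter forces $H$ to be a multiple of the identity.

## 5. THE EXACT CRITERION

Fix nonnegative sequences such that

$$\alpha_n^0\le\alpha_n\le\beta_n,\qquad\beta_n^0\le\beta_n,\qquad\beta_n\to0. \tag{5.1}$$

We call $(T,\{T_n\})$ *admissible* when $(P)$ has a solution and the following two properties hold.

★ For every $\rho$, there is $C$ such that $T_n$ is $(C\alpha_n,C\beta_n)$-close to $T$ at radius $\rho$ for all $n$.

★ For every solution $\bar z$, there are $(\xi_n,w_n)\in T_n$ with $\|\xi_n-\bar z\|=O(\alpha_n^0)$ and $\|w_n\|=O(\beta_n^0)$.

In the convex case, the operators must also be subdifferentials.

**THEOREM 5.1:** *Fix steps $\lambda_n>0$, relaxation parameters satisfying (i), and sequences satisfying (5.1). In each of the two cases, the following assertions are equivalent.*

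*(A) The sequence generated by (PGPR) converges weakly to a solution for every real Hilbert space, every admissible $(T,\{T_n\})$, every starting point, all errors with $\sum\|e_n\|<+\infty$, and all metrics with $\sum\|H_{n+1}-H_n\|<+\infty$ and $H_n\succeq\underline h\,I$ for some $\underline h>0$.*

*(B) The following five conditions hold:*

- *(C0) $\sum\lambda_n^\gamma=+\infty$,*
- *(C1) $\sum(\alpha_n^0)^2<+\infty$,*
- *(C2) $\sum\lambda_n\beta_n^0<+\infty$,*
- *(C3) $\sum_{I_k}\alpha_n^2$ is bounded along every thin sequence,*
- *(C4) $\sum_{I_k}\lambda_n\beta_n\to0$ along every thin sequence.*

*If (B) fails, there is a counterexample with $H_n=I$ and $e_n=0$.*

*Proof:* The metrics in (A) satisfy (iii) with $\eta_n=\|H_{n+1}-H_n\|/\underline h$. Hence (B) implies (A), by theorem 4.1 with $A_n=T$, $\zeta_n=\bar z$ and $\varepsilon_n=0$.

For the converse, take $H_n=I$ and $e_n=0$. We write $N_D$ for the normal cone to a closed convex set $D$. We denote by $Y$ a Hilbert space with orthonormal basis $\{\psi_n\}$, and we regard $\mathbb C$ as a real Euclidean plane.

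1° *Condition (C0) is necessary.*

Suppose that $\sum\lambda_n^\gamma<+\infty$, and take $T_n=T$. If $\gamma=2$, let $Tz=\mathrm iz$ on $\mathbb C$ and $z_0=1$. Then

$$|z_n|^2=\prod_{j\le n}\Big(1-\vartheta_j(2-\vartheta_j)\frac{\lambda_j^2}{1+\lambda_j^2}\Big)$$

has a positive limit. If $\gamma=1$, let $T=\partial|\cdot|$ on $\mathbb R$ and $z_0>2\sum\lambda_n$, and note that $|z_n-z_{n-1}|\le2\lambda_n$. In neither example does $\{z_n\}$ tend to the unique solution $0$.

2° *Conditions (C1) and (C2) are necessary.*

If (C2) fails, take $T=0$ and $T_nx=\beta_n^0$ on $\mathbb R$. Then $z_n=z_0-\sum_{j\le n}\vartheta_j\lambda_j\beta_j^0\to-\infty$.

If (C1) fails, take $\mathcal H=\mathbb R\times Y$, $T=N_{\mathbb R\times\{0\}}$ and $T_n=N_{M_n}$, where

$$M_n=\{(x,\ \alpha_n^0(x-p_n)\psi_n):x\in\mathbb R\},\qquad p_n\in\{0,1\}.$$

The normal vectors to $M_n$ are the vectors $(-\alpha_n^0\langle t,\psi_n\rangle,t)$ with $t\in Y$, so these operators are admissible.

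Start from $z_0=0$. The point $y_n$ is the projection of $z_{n-1}$ onto $M_n$, and the second component of $z_{n-1}$ is orthogonal to $\psi_n$. The first components $x_n$ therefore satisfy

$$x_n-p_n=\Big(1-\vartheta_n\frac{(\alpha_n^0)^2}{1+(\alpha_n^0)^2}\Big)(x_{n-1}-p_n).$$

Every tail product of these factors tends to $0$. Keep $p_n$ fixed until $|x_n-p_n|<1/4$, then switch its value, and repeat. The sequence $\{x_n\}$ does not converge.

3° *Choice of intervals when (C3) or (C4) fails.*

Condition (C4) can fail only if $\gamma=2$, because $\{\beta_n\}$ is bounded. Set $\epsilon_k=2^{-k}/100$. From a thin sequence violating the condition, extract disjoint intervals $I_1<I_2<\cdots$ with

$$\sum_{n\in I_k}\lambda_n^\gamma\le\epsilon_k^4,\qquad\text{so that }\lambda_n\le\epsilon_k^2\text{ on }I_k,$$

and with the following additional properties.

- If (C3) fails, set $\bar s_n=\vartheta_n\epsilon_k\alpha_n^2$ on $I_k$. We require $\alpha_n\le\epsilon_k$ on $I_k$ and $\sum_{I_k}\bar s_n\ge4$.
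- If (C4) fails, set $\bar s_n=\vartheta_nM\lambda_n\beta_n$, where $M$ is a sufficiently large fixed constant. We require $M\lambda_n\beta_n\le\epsilon_k^2$ on $I_k$ and $\sum_{I_k}\bar s_n\ge4$.

In both situations, $\bar s_n\le2\epsilon_k^2$. We can thus choose $s_n\in[0,\bar s_n]$ so that the partial sums $\omega_n=\sum_{j\in I_k,\,j\le n}s_j$ take the value $\pi/2$ at some index of $I_k$ and end at $\pi$.

4° *A sequence of unit vectors with no weak limit.*

Let $X=\mathbb C\oplus\ell^2$, and let $\{\varphi_k\}$ be the canonical basis of $\ell^2$. Define a linear operator $B$ on $X$ as follows. On $\mathbb C$, it is multiplication by $\mathrm i$ if $\gamma=2$, and the identity if $\gamma=1$. On $\ell^2$, it is given by $B\varphi_k=\mu_k\varphi_k$, where

$$0<\mu_k\le1,\qquad\mu_k\sum_{n\le\max I_k}\lambda_n\le\epsilon_k. \tag{5.2}$$

The operator $B$ is monotone and injective, with $\|B\|\le1$. It is self-adjoint if $\gamma=1$.

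Set $U_n=(1-\vartheta_n)I+\vartheta_n(I+\lambda_nB)^{-1}$. For $n\in I_k$, this map acts on $\mathbb C$ as multiplication by a number $m_n$ with

$$|m_n-1|\le2\lambda_n,\qquad0\le1-|m_n|\le2\lambda_n^\gamma .$$

Let $Q_n$ be the isometry equal to multiplication by $m_n/|m_n|$ on $\mathbb C$ and to the identity on $\ell^2$. Then $\|Q_n-I\|\le4\lambda_n$. Outside the intervals, set $Q_n=I$. Define unit vectors of $\mathbb C$ by $u_0=1$ and $u_n=Q_nu_{n-1}$.

Set $\tilde x_n=\varphi_1$ before $I_1$, and $\tilde x_n=\varphi_{k+1}$ between $I_k$ and $I_{k+1}$. For $n\in I_k$, set

$$\tilde x_n=\begin{cases}\sin\omega_n\,u_n+\cos\omega_n\,\varphi_k&\text{if }\omega_n\le\pi/2,\\ \sin\omega_n\,u_n-\cos\omega_n\,\varphi_{k+1}&\text{if }\omega_n\ge\pi/2.\end{cases}$$

During $I_k$, this vector travels from $\varphi_k$ to the plane $\mathbb C$, and from there to $\varphi_{k+1}$. No iteration jumps over the angle $\pi/2$. Hence, for $n\in I_k$ and $x=\tilde x_{n-1}$, there is a unit vector $\tau\perp x$ such that

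$$\tilde x_n=Q_n(\cos s_n\,x+\sin s_n\,\tau).$$

It follows that

$$\|\tilde x_n-Q_nx-s_n\tau\|\le\tfrac12s_n^2+4\lambda_ns_n\le\epsilon_ks_n. \tag{5.3}$$

5° *An exact orbit stays near this sequence.*

For $n\in I_k$, with $x$ and $\tau$ as above, define a monotone linear operator $K_n$ on $X$.

- If (C3) fails, set $K_n=\kappa_n\langle v_n,\cdot\rangle v_n$, where
$$v_n=\epsilon_kx-\sqrt{1-\epsilon_k^2}\,\tau,\qquad\kappa_n=\frac{s_n}{\vartheta_n\epsilon_k}\le\alpha_n^2 .$$
- If (C4) fails, set $K_n=\dfrac{s_n}{\vartheta_n}\big(\langle\tau,\cdot\rangle x-\langle x,\cdot\rangle\tau\big)$, so that $\|K_n\|\le M\lambda_n\beta_n$.

In both situations,

$$\|K_n\|\le\epsilon_k^2,\qquad\vartheta_n\|K_n\|\le s_n/\epsilon_k,\qquad\|\vartheta_nK_nx+s_n\tau\|\le2\epsilon_ks_n. \tag{5.4}$$

Outside the intervals, set $K_n=0$, $\kappa_n=0$ and $v_n=0$. The maps

$$L_n=(1-\vartheta_n)I+\vartheta_n(I+\lambda_nB+K_n)^{-1}$$

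are nonexpansive.

For $n\in I_k$, let $\hat x=(I+\lambda_nB+K_n)^{-1}x$. Then $\|\hat x\|\le1$, and so $\|\hat x-x\|\le2\epsilon_k^2$. By (5.4), $\|\vartheta_nK_n\hat x+s_n\tau\|\le4\epsilon_ks_n$. Since

$$L_nx=U_nx-\vartheta_n(I+\lambda_nB)^{-1}K_n\hat x\qquad\text{and}\qquad\|(I+\lambda_nB)^{-1}\tau-\tau\|\le\lambda_n ,$$

we obtain

$$\|L_nx-U_nx-s_n\tau\|\le5\epsilon_ks_n. \tag{5.5}$$

Furthermore, $\|U_nx-Q_nx\|\le2\lambda_n^\gamma+2\lambda_n\mu_j$, where $\varphi_j$ is the basis vector occurring in $x$. Together with (5.3) and (5.5), this gives

$$\|L_n\tilde x_{n-1}-\tilde x_n\|\le6\epsilon_ks_n+2\lambda_n^\gamma+2\lambda_n\mu_j,\qquad n\in I_k .$$

Outside the intervals, the left side is at most $2\lambda_n\mu_j$. The vector $\varphi_j$ occurs only at iterations $n\le\max I_j$. By (5.2),

$$\sum_n\|L_n\tilde x_{n-1}-\tilde x_n\|\le\sum_k(6\pi\epsilon_k+2\epsilon_k^4+2\epsilon_k)<\frac14 .$$

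Therefore the orbit $x_0=\varphi_1$, $x_n=L_nx_{n-1}$ satisfies $\|x_n-\tilde x_n\|<1/4$ for all $n$. The modulus of its component in $\mathbb C$ is above $3/4$ infinitely often and below $1/4$ infinitely often. So $\{x_n\}$ has no weak limit.

6° *This orbit comes from an admissible perturbation.*

If (C4) fails, take $\mathcal H=X$, $T=B$ and $T_n=B+K_n/\lambda_n$. Then $\|T_n-T\|\le M\beta_n$, and the unique zero $0$ of $T$ is a zero of each $T_n$. The operators are admissible, and (PGPR) generates $z_n=x_n$.

If (C3) fails, take $\mathcal H=X\oplus Y$ and extend $B$ by zero on $Y$. Set

$$T=B+N_X,\qquad T_n=B+N_{M_n},\qquad M_n=\{x+\sqrt{\kappa_n}\,\langle v_n,x\rangle\psi_n:x\in X\}.$$

These operators are maximal monotone, and they are subdifferentials if $\gamma=1$. Their graphs consist respectively of the points

$$(x,\ Bx+t)\qquad\text{and}\qquad\big(x+\sqrt{\kappa_n}\langle v_n,x\rangle\psi_n,\ \ Bx+t-\sqrt{\kappa_n}\langle t,\psi_n\rangle v_n\big),$$

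with $x\in X$ and $t\in Y$. Hence $T_n$ is $(\rho\alpha_n,\rho\alpha_n)$-close to $T$ at radius $\rho$. Since $\alpha_n\le\beta_n$ and $T^{-1}0=\{0\}\subset T_n^{-1}0$, the operators are admissible.

Start from $z_0=\varphi_1$. By induction, the component of $z_{n-1}$ in $Y$ lies in the span of $\psi_1,\dots,\psi_{n-1}$. Let $x$ and $\hat x$ be the components of $z_{n-1}$ and $y_n$ in $X$. The relation $z_{n-1}-y_n-\lambda_nB\hat x\perp M_n$ then reads

$$x=\hat x+\lambda_nB\hat x+\kappa_n\langle v_n,\hat x\rangle v_n .$$

So the component of $z_n$ in $X$ is $L_nx$. By induction it equals $x_n$, and $\{z_n\}$ has no weak limit. ■

*Remark 5.2:* Theorem 5.1 describes the worst case over a class of perturbations. A particular problem may converge although (B) fails. We do not claim that the hypotheses on the metrics or on the relaxation are optimal, and the necessity of (C1) and (C3) is proved only under the ordering (5.1).

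## 6. SOME PARTICULAR CASES

We first express the criterion in the variational metric used in [2].

**COROLLARY 6.1:** *Let $0\le\sigma_n\to0$, and let the relaxation, errors and metrics be as in theorem 5.1. Consider, in all real Hilbert spaces, the solvable problems and the perturbations with $\delta_{1,\rho}(T_n,T)=O(\sigma_n)$ for every $\rho$.*

*(a) Weak convergence to a solution holds for all of them if and only if*

$$\sum\lambda_n^\gamma=+\infty\qquad\text{and}\qquad\sum(\lambda_n\sigma_n+\sigma_n^2)<+\infty .$$

*(b) It holds for all those with $T^{-1}0\subset T_n^{-1}0$ for every $n$ if and only if $\sum\lambda_n^\gamma=+\infty$ and there is $M$ such that*

$$\sum_{n\in I}\sigma_n^2\le M\Big(1+\sum_{n\in I}\lambda_n^\gamma\Big)\quad\text{for every interval }I .$$

*Proof:* By proposition 2.2, these are the admissible classes with $\alpha_n=\beta_n=\sigma_n$, where $\alpha_n^0=\beta_n^0=\sigma_n$ in (a) and $\alpha_n^0=\beta_n^0=0$ in (b). In (a), conditions (C1) and (C2) imply (C3) and (C4). In (b), condition (C3) implies (C4) by the Cauchy-Schwarz inequality, and proposition 2.5 applies. ■

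For example, let $\lambda_n=n^{-a}$ and $\sigma_n=n^{-b}$, with $0\le a\le1/\gamma$ and $b>0$. The condition in (a) is $b>\max\{1/2,1-a\}$, whereas the condition in (b) is $b\ge a\gamma/2$.

When no rate is known away from the solutions, the lower bound on the steps in (1.1) can be weakened only slightly.

**COROLLARY 6.2:** *Let (i) hold, and consider the condition*

$$\exists N\in\mathbb N^*,\ \exists\underline\lambda>0:\qquad\max_{n<j\le n+N}\lambda_j\ge\underline\lambda,\quad\forall n. \tag{6.1}$$

*Under (6.1), the hypotheses of proposition 3.1 imply weak convergence to a solution. If (6.1) fails, there are subdifferentials $T_n$, graph-convergent to $T$ and with $T^{-1}0=\{0\}\subset T_n^{-1}0$, for which (PGPR) with $H_n=I$ and $e_n=0$ generates a sequence with no weak limit.*

*Proof:* Assume (6.1). By proposition 3.1(c), every large index $j$ with $\lambda_j\ge\underline\lambda$ belongs to $G$. Since $z_n-z_{n-1}\to0$, every weak cluster point of $\{z_n\}$ is a weak cluster point along $G$. It solves $(P)$ by (2.2), and proposition 3.1(b) concludes.

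If (6.1) fails, there are disjoint intervals $I_k$ with $k^3$ elements on which $\lambda_n\le k^{-4}$. They form a thin sequence for $\gamma=1$. Set $\alpha_n=\beta_n=1/k$ on $I_k$, and $\alpha_n=\beta_n=0$ elsewhere. Then (C3) fails, and the proof of theorem 5.1 supplies the example. ■

Our last result uses the choice $A_n=T_n$. It concerns a penalty scheme of the type studied in [7], and gives convergence without averaging.

**COROLLARY 6.3:** *Let $F:\mathcal H\to\mathcal H$ be monotone and Lipschitz continuous, let $D$ be closed and convex with projection $P_D$, and suppose that $T=F+N_D$ has a zero. Set $T_n=F+(I-P_D)/\mu_n$, where $\mu_n>0$ decreases to $0$. Let the relaxation, errors and metrics be as in theorem 5.1. If*

$$\sum\lambda_n^2=+\infty\qquad\text{and}\qquad\sum\lambda_n\mu_n<+\infty,$$

*then the sequence generated by (PGPR) converges weakly to a zero of $T$.*

*Proof:* The graph of $T_n$ consists of the points

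$$(x+\mu_nu,\ F(x+\mu_nu)+u),\qquad(x,u)\in N_D,$$

and the value $\mu_n=0$ gives the graph of $T$. Hence $\{T_n\}$ graph-converges to $T$.

On bounded parts of these graphs, $u$ is bounded uniformly in $n$. Proposition 2.2(b) therefore gives $\delta_{1,\rho}(T_n,T_{n-1})=O(\mu_{n-1}-\mu_n)$. This is summable, so (vi) holds with $A_n=T_n$.

Finally, a solution $\bar z$ is tracked by $\zeta_n=\xi_n=\bar z-\mu_nF\bar z$, $w_n=F\xi_n-F\bar z$ and $\varepsilon_n=0$, because $\|w_n\|=O(\mu_n)$. Theorem 4.1 applies. ■

## REFERENCES

[1] Ya. I. ALBER, A. N. IUSEM, M. V. SOLODOV, 1998, *On the projected subgradient method for nonsmooth convex optimization in a Hilbert space*, Math. Programming, vol. 81, pp. 23-35.

[2] P. ALEXANDRE, V. H. NGUYEN, P. TOSSINGS, 1998, *The perturbed generalized proximal point algorithm*, M2AN, vol. 32, 2, pp. 223-253.

[3] F. ALVAREZ, M. CARRASCO, K. PICHARD, 2005, *Convergence of a hybrid projection-proximal point algorithm coupled with approximation methods in convex optimization*, Math. Oper. Res., vol. 30, 4, pp. 966-984.

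[4] F. ATENAS, H. H. BAUSCHKE, M. N. DAO, M. K. TAM, 2025, *Relocated fixed-point iterations with applications to variable stepsize resolvent splitting*, arXiv:2507.07428.

[5] H. ATTOUCH, 1984, *Variational Convergence for Functions and Operators*, Pitman, London.

[6] H. ATTOUCH, A. CABOT, M.-O. CZARNECKI, 2018, *Asymptotic behavior of nonautonomous monotone and subgradient evolution equations*, Trans. Amer. Math. Soc., vol. 370, pp. 755-790.

[7] H. ATTOUCH, M.-O. CZARNECKI, J. PEYPOUQUET, 2011, *Prox-penalization and splitting methods for constrained variational problems*, SIAM J. Optim., vol. 21, pp. 149-173.

[8] H. H. BAUSCHKE, P. L. COMBETTES, 2017, *Convex Analysis and Monotone Operator Theory in Hilbert Spaces*, second edition, Springer.

[9] H. BRÉZIS, P.-L. LIONS, 1978, *Produits infinis de résolvantes*, Israel J. Math., vol. 29, pp. 329-345.

[10] R. S. BURACHIK, A. N. IUSEM, B. F. SVAITER, 1997, *Enlargement of monotone operators with applications to variational inequalities*, Set-Valued Anal., vol. 5, pp. 159-180.

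[11] P. L. COMBETTES, 2024, *The geometry of monotone operator splitting methods*, Acta Numerica, vol. 33, pp. 487-632.

[12] P. L. COMBETTES, J. I. MADARIAGA, 2026, *Almost supermartingale extensions of Olivier's theorem*, arXiv:2607.02489.

[13] P. L. COMBETTES, B. C. VŨ, 2013, *Variable metric quasi-Fejér monotonicity*, Nonlinear Anal., vol. 78, pp. 17-31.

[14] R. COMINETTI, 1997, *Coupling the proximal point algorithm with approximation methods*, JOTA, vol. 95, pp. 581-600.

[15] D. HAN, B. HE, 2001, *A new accuracy criterion for approximate proximal point algorithms*, J. Math. Anal. Appl., vol. 263, pp. 343-354.

[16] E. KOPECKÁ, V. MÜLLER, 2014, *A product of three projections*, Studia Math., vol. 223, pp. 175-186.

[17] B. LEMAIRE, 1988, *Coupling optimization methods and variational convergence*, Trends in Mathematical Optimization, Internat. Ser. Numer. Math., vol. 84, Birkhäuser, pp. 163-179.

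[18] J. PEYPOUQUET, S. SORIN, 2010, *Evolution equations for maximal monotone operators: asymptotic analysis in continuous and discrete time*, J. Convex Anal., vol. 17, pp. 1113-1163.

[19] R. T. ROCKAFELLAR, 1976, *Monotone operators and the proximal point algorithm*, SIAM J. Control Optim., vol. 14, 5, pp. 877-898.

[20] P. TOSSINGS, 1994, *The perturbed proximal point algorithm and some of its applications*, Appl. Math. Optim., vol. 29, pp. 125-159.
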